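# The Gap Between Mean-Model and Expected-Value Policy Updates: Sharp Bounds for Correlated Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Conservative Policy Update (DCPU) optimizes a policy twice per iteration: first for its value in the mean model, then for its mean value over models. We ask how different these two objectives can be when the posterior correlates the transitions at different state-action pairs. Consider $S$ states and effective horizon $H$, with values normalized to $[0,1]$. If each transition row is as concentrated as a Dirichlet posterior with $n$ counts, and the rows are otherwise arbitrarily dependent, we prove that the worst-case difference is

$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac Hn\log\big(1+\tfrac{SH}{n}\big)}\Big\}\Big).$$

The difference therefore becomes a second-order effect only when $n\gtrsim SH$, where it is $\Theta(H\sqrt S/n)$. If instead a single observation can never move a prediction by more than $\lambda$, the worst case is $\Theta(\min\{1,\lambda H^2,\lambda H\log S/\log\log S\})$. Both results are tight up to universal constants and do not depend on the number of actions.

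## 1 Introduction

A model-based agent that holds a posterior over dynamics can average the models and then evaluate a policy, or evaluate the policy in each model and then average. Most algorithms commit to one order. Zhang's DCPU [1] uses both. Its *locally greedy update* works in the mean model, and its *conservative exploration update* maximizes the expected value. The two trust regions are likewise weighted by different measures: the visitation measure of the mean model, and the mean visitation measure.

The second update can improve on another greedy step only to the extent that these measures differ. In [1] the difference is controlled by the width of the confidence set, which ignores any cancellation from averaging. Finer results are known when the rows of the transition kernel are independent. However, a posterior that generalizes across states, such as the network ensembles in DCPU, has dependent rows.

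In this work, we determine the worst-case difference without assuming independence. The main step is an information bound: a state drawn from the visitation measure of a stationary policy carries only $O(\log(1+SH/n))$ nats about the model, however the rows are coupled. The resulting bound on the gap is attained by a posterior in which every row is exactly Dirichlet.

We then show that if the posterior responds mildly to each observation, the price of dependence falls from $\sqrt S$ to at most $\log S/\log\log S$. This factor is attained by a single Dirichlet vector shared among states.

## 2 Problem Formulation

### 2.1 Model-Based Reinforcement Learning

We use the infinite-horizon discounted formulation, as in the published successor [2] of DCPU. The state space $\mathcal S$ has $S$ elements, the action space is finite, the initial state is $s_0$, and rewards lie in $[0,1]$. For the discount factor $\gamma\in(0,1)$, set $\delta=1-\gamma$ and $H=1/\delta$.

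A model $f$ assigns to each pair $x=(s,a)$ a next-state distribution $f_x$, called a row. We write $\mu h$ for the mean of a function $h$ under $\mu$, and $\operatorname{osc}h=\max h-\min h$. A stationary, possibly randomized policy $\pi$ has visitation measure and value

$$\rho^f_\pi(s,a)=\delta\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid\pi,f),\qquad V^f_\pi=H\,\rho^f_\pi r .$$

The model is drawn from a posterior $\phi$, and $\tilde f=\mathbb Ef$ is the mean model. A policy may depend on $\phi$, but not on the draw $f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 The Dual Update Gap

The two updates of DCPU use $\tilde\rho_\pi=\rho_\pi^{\tilde f}$ and $\bar\rho_\pi=\mathbb E\rho^f_\pi$, respectively. We define the *dual update gap* as

$$\mathfrak G(\phi,\pi)=D_{\rm TV}(\bar\rho_\pi,\tilde\rho_\pi)=\frac1H\max_{r}\Big(\mathbb E V^f_\pi-V^{\tilde f}_\pi\Big),\tag{1}$$

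where the maximum is over rewards in $[0,1]$. The difference in parentheses is the term $\tilde{\mathfrak D}$ in Eq. (25) of [1].

## 3 Analysis of Existing Bounds

We review three ways to bound (1) and what each leaves open.

### 3.1 First-Order Bounds

One can bound $|V^f_\pi-V^{\tilde f}_\pi|$ for each plausible $f$, as in [1]. The sharp version of this approach combines Bernstein's inequality, a union bound and the law of total variance [3]. With $n$ samples per row, it gives a normalized error of $\widetilde O(\sqrt{H/n})$. Since it bounds an absolute deviation, it cannot decay faster than $n^{-1/2}$.

### 3.2 Independent Rows

For independent rows, second-order expansions give a bias of order $1/n$ [4, 5]. Enriquez and Sabot [6] prove a non-asymptotic counterpart for walks in independent Dirichlet environments: the averaged Green function belongs to a chain whose transition probabilities are within $O(1/n)$ of the mean ones. These results do not control correlations between rows.

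### 3.3 Posterior Drift

Kolter and Ng [7] and Araya-López et al. [8] use the fact that $H$ observations move a Dirichlet mean by at most $H/n$. They treat independent priors and also allow adaptive policies. Their reasoning gives $\mathfrak G\le\lambda H^2$ whenever each observation moves the mean model by at most $\lambda$. We will see that this is tight for small $\lambda$ only when $S\ge H^{\Omega(H)}$.

## 4 Accurate and Stable Posteriors

We study two conditions, separately. The first concerns only the marginal law of each row.

**Definition 1.** *The posterior $\phi$ is $n$-accurate if, for every $x$ and every $h$ with $\operatorname{osc}h\le1/2$,*

$$\mathbb E\exp\big(n(f_x-\tilde f_x)h\big)\le\exp\big(n\operatorname{Var}_{\tilde f_x}h\big).$$

This holds for Dirichlet rows with total count at least $n$, and for empirical or bootstrap rows formed from at least $n$ independent draws from $\tilde f_x$ (Lemma 4). The coupling between rows is unrestricted.

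The second condition limits how strongly one observation generalizes.

**Definition 2.** *The posterior $\phi$ is $\lambda$-stable if the following holds for $\phi$ and for every posterior obtained from it by observing finitely many transitions. For any pair $x'$, any two possible outcomes of one further transition from $x'$ produce mean models that differ by at most $\lambda$ in total variation in every row.*

Dirichlet posteriors with at least $n$ counts are $1/n$-stable when their rows are independent. They remain so when rows share a Dirichlet vector whose outcome is revealed by the next state, as in the tied priors of [8].

## 5 Analysis

### 5.1 The Gap for Accurate Posteriors

Draw $f\sim\phi$ and then $X\sim\rho_\pi^f$. Let $I_\pi=\mathbb E\,D_{\rm KL}(\rho^f_\pi\|\bar\rho_\pi)$ be the mutual information between $f$ and $X$.

**Proposition 1.** *If $\phi$ is $n$-accurate, then $\mathfrak G(\phi,\pi)\le8\sqrt{HI_\pi/n}$.*

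The errors $f_x-\tilde f_x$ have mean zero, so they bias the value only when the visited pair depends on them. The proof combines the information-usage argument of Russo and Zou [9] with the total variance technique of [3]. The obvious estimate $I_\pi\le\log S$ recovers the first-order rate. The next result improves that estimate.

**Proposition 2.** *If $\phi$ is $n$-accurate, then $I_\pi\le4\log(1+C_0SH/n)$, where $C_0=6\cdot10^4$.*

Its proof is self-bounding. We bound the error in the visitation probability of each state by a linear function of a divergence $D$. Summing the squared errors bounds $e^D$ by a quadratic in $D$, which forces $D$ to be logarithmic.

**Theorem 1.** *Let*

$$\Phi(S,H,n)=\min\Big\{1,\sqrt{\tfrac Hn\log\big(1+\tfrac{SH}n\big)}\Big\}.$$

*(a) Every $n$-accurate posterior and every stationary policy satisfy $\mathfrak G\lesssim\Phi(S,H,n)$.*

*(b) For all $S\ge5$, $H\ge2$ and $n\ge2$, there is a one-action instance with $\mathfrak G\gtrsim\Phi(S,H,n)$ in which every row is either known or Dirichlet with total count $n$.*

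For $H\le n\le SH$, the gap can be at least of order $\sqrt{H/n}$, so averaging need not produce any cancellation. For $n\ge SH$, the worst case is $\Theta(H\sqrt S/n)$. Solving $\Phi=\varepsilon$ shows that, for $\varepsilon$ below a universal constant, the count needed to guarantee $\mathfrak G\le\varepsilon$ is

$$n\asymp\frac H{\varepsilon^2}\log\big(1+\varepsilon\sqrt S\big).$$

**Remark 1.** Take $f$ to be an empirical model and $\tilde f$ the true one. Part (a) then bounds the bias of plug-in policy evaluation from $n$ independent samples per pair, with any dependence across pairs. This includes simulation with common random numbers.

### 5.2 The Gap for Stable Posteriors

**Theorem 2.** *Let $S\ge32$, $H\ge2$, $\lambda>0$ and $L=\log(2S)$.*

*(a) Every $\lambda$-stable posterior and every stationary policy satisfy*

$$\mathfrak G\le\min\big\{1,\ \lambda H^2,\ 24\lambda HL/\log L\big\}.$$

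*(b) There is a one-action, $\lambda$-stable instance, whose only unknown is one shared Dirichlet vector, with*

$$\mathfrak G\gtrsim\min\big\{1,\ \lambda H^2,\ \lambda HL/\log L\big\}.$$

The lower bound explains the dependence on $S$. Outcomes repeat more often under a shared Dirichlet vector than under its mean. A reward can detect this only if the state remembers earlier outcomes, and our instance stores about $\log S/\log\log S$ of them.

**Remark 2.** Definition 2 must refer to future posteriors. Let the state record three independent uniform points on the graph of a uniformly random affine function over $\mathbb F_p$. One observation moves each prediction by at most $1/p$. Yet the three points are always collinear, while in the mean model this has probability at most $2/p$. Thus $\mathfrak G\ge\gamma^3(1-2/p)$ with only $O(p^6)$ states.

### 5.3 Consequences and Limitations

**Corollary 1.** *Let $\mathcal C$ be any set of stationary policies, such as a trust region, and let $q$ maximize $V_q^{\tilde f}$ over $\mathcal C$. Then*

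$$\sup_{\pi\in\mathcal C}\mathbb EV^f_\pi-\mathbb EV^f_q\le2H\sup_{\pi\in\mathcal C}\mathfrak G(\phi,\pi).$$

*Conversely, add two states and one action to either lower-bound instance, and let $\mathcal C$ contain all stationary policies. The left side can then be made at least $\gamma H\mathfrak G/2$, where $\mathfrak G$ is the gap of that instance.*

Theorems 1 and 2, multiplied by $H$, therefore give the exact order of the largest advantage that the expected-value update can have over a mean-model update on the same set.

Our results concern finite state spaces, stationary policies and averages of transition kernels. They do not cover averages of network weights. They also imply no regret bound, since an agent that maximizes posterior expected value can stop learning [10]. None of our proofs uses a theorem of [1] or [2].

## 6 Additional Related Work

The two orders of averaging correspond to resampling an ensemble member at every step and holding it fixed along a rollout, as in PETS [11]. Ghosh et al. [12] interpret expected-value maximization as a partially observed control problem.

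The construction in Theorem 2(b) is inspired by bounded-memory collision detection in cryptography [13, 14]. The proof of Theorem 2(a) uses an exponential supermartingale in the manner of Freedman [15]. It also uses a form of the classical comparison between $L^2$ contraction and Dobrushin's coefficient [16]. To our knowledge, neither sharp rate has appeared before.

## 7 Conclusion & Discussions

We determined how far the two objectives of DCPU can differ under dependent model uncertainty. For large $n$, dependence multiplies the rate $H/n$ by up to $\sqrt S$. For $1/n$-stable posteriors the factor is $\min\{H,\log S/\log\log S\}$.

Two questions remain. One is what replaces $S$ in Proposition 2 for continuous state spaces. The other is the analogue of Theorem 1 for history-dependent policies, which can retain information that the state discards.

## A Proofs

Fix $\pi$, drop it from the notation, and write $\rho=\rho^f$. For a reward $r$, let $W(s)\in[0,1]$ be $\delta$ times the value of $\pi$ from $s$ in the mean model. Define

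$$m_x=\tilde f_xW,\qquad g_x=W-m_x,\qquad e_x=f_xg_x,\qquad v_x=f_xg_x^2 .$$

Only $e_x$ and $v_x$ depend on the draw $f$. The Bellman equation and convexity give

$$W(s)=\sum_a\pi(a|s)\big(\delta r(s,a)+\gamma m_{s,a}\big),\qquad W(s)^2\le\sum_a\pi(a|s)\big(\delta r(s,a)+\gamma m_{s,a}^2\big).\tag{2}$$

We use the Donsker–Varadhan inequality $\mathbb E_PF\le D_{\rm KL}(P\|Q)+\log\mathbb E_Q\exp F$.

### A.1 Proof of Proposition 1

Fix $r$, a number $\beta\in(0,1/16]$, and deterministic coefficients $c_x\in[-1,1]$. Apply Donsker–Varadhan to the joint law of $(f,X)$ and the product of its marginals, with

$$F=n(\beta c_Xe_X-4\beta^2c_X^2v_X).$$

By Lemma 2, $\exp F$ has mean at most one under the product law. Writing $z=HI_\pi/n$ and $Q=\gamma H\,\mathbb Ev_X$, we obtain

$$\gamma H\,\mathbb E[c_Xe_X]\le z/\beta+4\beta Q.\tag{3}$$

Take $c_x=-m_x$. Lemma 1(b) gives $Q\le1+2z/\beta+8\beta Q$, and hence $Q\le2+4z/\beta$.

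Now take $c_x=1$. Lemma 1(a) and (3) give

$$\bar\rho r-\tilde\rho r\le z/\beta+8\beta+16z\le2z/\beta+8\beta .$$

If $0<z\le1/64$, choose $\beta=\sqrt z/2$ to get $8\sqrt z$. If $z=0$, let $\beta\to0$. If $z>1/64$, use $\mathfrak G\le1$. Maximizing over $r$ completes the proof. ∎

### A.2 Proof of Proposition 2

Write $\rho(y)$ and $\tilde\rho(y)$ for the state marginals, and set

$$\kappa=\frac Hn,\quad K=S\kappa,\quad w_y=\tilde\rho(y)+\kappa,\quad\nu(y)=\frac{w_y}{1+K},\quad D=\sum_y\rho(y)\log\frac{\rho(y)}{\nu(y)}.$$

Here $\nu$ is a deterministic probability vector. Since $\rho(s,a)=\rho(s)\pi(a|s)$, the random variable $D$ is also the divergence of $\rho$ from $\nu(s)\pi(a|s)$. The mean $\bar\rho$ minimizes the expected divergence, so $I_\pi\le\mathbb ED$.

**Step 1: the error at one state.** Fix $y$, and let $e^y_x,v^y_x$ correspond to the reward $\mathbf 1\{s=y\}$. Define

$$\beta_y=\tfrac1{24}\sqrt{\kappa/w_y},\qquad Z^y_x=n\big(\beta_y|e^y_x|-4\beta_y^2v^y_x\big)_+,\qquad E_y=\gamma H\,\rho|e^y| .$$

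Lemma 2 with $\pm\beta_y$ gives $\mathbb E\exp Z^y_x\le3$. Lemma 1 gives

$$|\rho(y)-\tilde\rho(y)|\le E_y,\qquad\gamma H\,\rho v^y\le\rho(y)+2E_y\le w_y+3E_y .$$

By definition, $|e^y_x|\le Z^y_x/(n\beta_y)+4\beta_yv^y_x$. Averaging under $\rho$ yields

$$E_y\le\kappa\,(\rho Z^y)/\beta_y+4\beta_y(w_y+3E_y).$$

Since $12\beta_y\le1/2$, we get $E_y\le\sqrt{\kappa w_y}\,(48\,\rho Z^y+1/3)$. Using also $\kappa\le\sqrt{\kappa w_y}$,

$$|\rho(y)-w_y|\le48\sqrt{\kappa w_y}\,(\rho Z^y+1).\tag{4}$$

**Step 2: change of measure.** For each realization of $f$, Donsker–Varadhan gives

$$\rho Z^y\le D+\Lambda_y,\qquad\Lambda_y=\log\sum_{s,a}\nu(s)\pi(a|s)\exp Z^y_{s,a}\ge0 .\tag{5}$$

We have $\mathbb E\exp\Lambda_y\le3$, and therefore $\mathbb E\Lambda_y^2\le4$. Thus $\Lambda=1+S^{-1}\sum_y\Lambda_y^2$ satisfies $\mathbb E\Lambda\le5$.

**Step 3: self-bounding.** By Jensen's inequality and $\sum_yw_y=1+K$,

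$$e^D\le\sum_y\frac{\rho(y)^2}{\nu(y)}=(1+K)\Big(1-K+\sum_y\frac{(\rho(y)-w_y)^2}{w_y}\Big).$$

Substituting (4) and (5), with $C_1=3\cdot48^2$, gives

$$e^D\le(1+K)\big(1+C_1K(D^2+\Lambda)\big).$$

Since $D\ge0$, we have $1\le e^{D/2}$ and $D^2\le3e^{D/2}$. Dividing by $e^{D/2}$ gives

$$e^{D/2}\le(1+K)\big(1+C_1K(3+\Lambda)\big).$$

Take logarithms and apply Jensen's inequality once more:

$$\mathbb ED\le2\log(1+K)+2\log(1+8C_1K)\le4\log(1+C_0K).\qquad∎$$

### A.3 Proof of Theorem 1

Part (a) follows from Propositions 1 and 2, together with $\mathfrak G\le1$ and $\log(1+C_0K)\le C_0\log(1+K)$. We prove part (b).

**Construction.** Set

$$M=S-3\ge2,\qquad k=\max\{1,n/H\}\le n/2,\qquad\alpha=k/M .$$

The states are $s_0$, middle states $1,\dots,M$, and two absorbing states $\oplus,\ominus$.

Draw $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ on the middle states, and let $\zeta=\mathbb P(\theta_1>1/M)\in(0,1)$. Let $Y$ have the law of $\mathrm{Beta}(k/2,k/2)-1/2$. Given $\theta$, draw $Y_i$ from this law conditioned on its upper tail of mass $\zeta$ if $\theta_i>1/M$, and conditioned on the complement otherwise. Each $Y_i$ then has the law of $Y$.

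Independently of all this, draw independent $p_0,\dots,p_M\sim\mathrm{Beta}(k,n-k)$. The transitions are:

- From $s_0$, stay with probability $1-p_0$ and move to $i$ with probability $p_0\theta_i$.
- From $i$, stay with probability $1-p_i$, move to $\oplus$ with probability $p_i(\frac12+Y_i)$, and move to $\ominus$ with probability $p_i(\frac12-Y_i)$.

These rows have laws $\mathrm{Dir}(n-k,\alpha,\dots,\alpha)$ and $\mathrm{Dir}(n-k,k/2,k/2)$, as required.

**Reduction to a covariance.** A geometric waiting time $\tau$ with success probability $p$ has $\mathbb E\gamma^\tau=a(p):=p/(p+\delta/\gamma)$. Put $\mu=k/n$. Then $\delta/\gamma\le2\mu$ and $\mathbb Ep_0^2=\mu(k+1)/(n+1)\le2\mu^2$. Cauchy–Schwarz gives

$$\mathbb Ea(p_0)\ge\frac{\mu^2}{\mathbb Ep_0^2+\mu\delta/\gamma}\ge\frac14 .$$

By symmetry, $\tilde\rho(\oplus)=\tilde\rho(\ominus)$. In a sampled model,

$$\rho(\oplus)-\rho(\ominus)=2a(p_0)\sum_i\theta_ia(p_i)Y_i .$$

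With $\xi=M\theta_1$, it follows that

$$\mathfrak G\ge\tfrac12\big(\bar\rho(\oplus)-\bar\rho(\ominus)\big)\ge\tfrac1{16}\mathbb E[\xi Y_1].$$

Let $y_\zeta$ be the conditional mean of $Y$ on its upper tail of mass $\zeta$. Its conditional mean on the complement is $-\zeta y_\zeta/(1-\zeta)$. Since $\mathbb E\xi=1$,

$$\mathbb E[\xi Y_1]=\frac{y_\zeta}{1-\zeta}\,\mathbb E(\xi-1)_+=\frac{y_\zeta}{2(1-\zeta)}\,\mathbb E|\xi-1|.\tag{6}$$

We always have $y_\zeta/(1-\zeta)\ge\mathbb E|Y|$. For $\zeta\le1/2$, this follows from $y_\zeta\ge y_{1/2}=\mathbb E|Y|$. For $\zeta>1/2$, symmetry gives $y_\zeta/(1-\zeta)=y_{1-\zeta}/\zeta\ge y_{1/2}$.

**Beta estimates.** Let $\Psi(t)=t^te^{-t}/\Gamma(t)$ and $R(t)=\Gamma(t+\frac12)/\Gamma(t)$. By Stirling's formula and $\Gamma(t)\sim1/t$ at zero, both are $\asymp\min\{t,\sqrt t\}$ on $(0,\infty)$.

The mean absolute deviation of $\mathrm{Beta}(a,b)$ is

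$$\frac{2a^ab^b}{\mathrm B(a,b)(a+b)^{a+b+1}}=\frac{2\Psi(a)\Psi(b)}{(a+b)\Psi(a+b)} .$$

Since $\theta_1\sim\mathrm{Beta}(\alpha,k-\alpha)$ with $\alpha\le k/2$ and $k\ge1$, this gives

$$\mathbb E|\xi-1|\asymp\min\{1,\alpha^{-1/2}\},\qquad\mathbb E|Y|\asymp k^{-1/2}.\tag{7}$$

For $\alpha\le1/e$ we also need two tail estimates. First,

$$\zeta\le\mathbb E\sqrt\xi=\sqrt M\,R(\alpha)/R(k)\lesssim\sqrt\alpha .$$

Second, $Y$ has density $\frac2{\sqrt\pi}R(k/2)(1-4y^2)^{k/2-1}$, which is $\gtrsim\sqrt k\,e^{-4ky^2}$ on $[0,1/4]$. Set

$$u=\tfrac18\min\big\{1,\sqrt{\log(1/\alpha)/k}\big\}\ge\frac1{8\sqrt k}.$$

Integrating the density over $[u,2u]$ gives $\mathbb P(Y\ge u)\gtrsim e^{-16ku^2}\ge\alpha^{1/4}$. Hence there is a universal $\alpha_0\le1/e$ such that, for $\alpha\le\alpha_0$, we have $\mathbb P(Y\ge u)\ge\zeta$ and so $y_\zeta\ge u$.

**Conclusion.** If $\alpha\le\alpha_0$, then (6) and (7) give $\mathfrak G\gtrsim u$. If $\alpha>\alpha_0$, they give $\mathfrak G\gtrsim\min\{1,\alpha^{-1/2}\}/\sqrt k$. In both cases

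$$\mathfrak G\gtrsim\min\big\{1,\sqrt{\log(1+M/k)/k}\big\}.$$

For $n\ge H$, this is $\gtrsim\Phi$ because $k=n/H$ and $M\ge2S/5$. For $n<H$, we have $k=1$ and the right side equals one. ∎

### A.4 Proof of Theorem 2

**Part (a).** Fix $r$, draw $f\sim\phi$, and run $\pi$ in $f$. Let $p^t$ be the posterior mean after $t$ transitions, and put

$$x_t=(s_t,a_t),\qquad G_t=g_{x_t}(s_{t+1}),\qquad\epsilon_t=\mathbb E|p^t_{x_t}g_{x_t}|,\qquad\mathcal E_T=\sum_{t<T}\epsilon_t .$$

Given the history through $a_t$, the state $s_{t+1}$ has law $p^t_{x_t}$. By (2),

$$\mathbb EW(s_t)=\delta\,\mathbb Er(x_t)+\gamma\,\mathbb EW(s_{t+1})-\gamma\,\mathbb EG_t .$$

Telescoping gives, for every integer $T\ge0$,

$$|\bar\rho r-\tilde\rho r|\le\gamma^T+\sum_{t<T}\gamma^{t+1}\epsilon_t.\tag{8}$$

Since $p^0_xg_x=0$, Lemma 3 gives $\epsilon_t\le\lambda t$. Letting $T\to\infty$ proves $\mathfrak G\le\lambda H^2$.

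For the remaining bound, note that

$$G_t^2=W(s_{t+1})^2-m_{x_t}^2-2m_{x_t}G_t .$$

By (2), $\mathbb EW(s_t)^2\le\delta+\mathbb Em_{x_t}^2$. Summing over $t$ gives

$$\sum_{t<T}\mathbb EG_t^2\le1+\delta T+2\mathcal E_T.\tag{9}$$

Set $\beta=\log L$, $b=2L/\beta$ and $t_0=\lfloor1/(4b\lambda)\rfloor$. Define

$$U^\pm_t(x)=\frac\beta{2\lambda}\,p^t_x\big(\pm g_x-b\lambda t\,g_x^2\big),$$

so that $U_0^\pm(x)=0$. We claim that $\exp U_t^\pm(x)$ is a supermartingale for $t\le t_0$.

Fix $t<t_0$, and let $h=\pm g_x-b\lambda(t+1)g_x^2$ and $\sigma^2=p^t_xg_x^2$. Since $b\lambda(t+1)\le1/4$, we have $\operatorname{osc}h\le2$ and $|h|\le2|g_x|$. The increment is

$$U^\pm_{t+1}(x)-U^\pm_t(x)=\beta\chi-L\sigma^2,\qquad\chi=\frac{(p^{t+1}_x-p^t_x)h}{2\lambda}.$$

Condition on the history through $a_t$. By Lemma 3, $\chi$ has mean zero, absolute value at most one, and variance at most $\sigma^2$. The conditional mean of $e^{\beta\chi}$ is therefore at most $\exp((e^\beta-1-\beta)\sigma^2)\le\exp(L\sigma^2)$. This proves the claim.

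The functions $U_t^\pm$ are determined before $a_t$ is drawn. Jensen's inequality thus gives, for $t\le t_0$,

$$\frac\beta{2\lambda}\big(\epsilon_t-b\lambda t\,\mathbb EG_t^2\big)=\mathbb E\max_\pm U^\pm_t(x_t)\le\log\sum_{\pm}\sum_{s,a}\pi(a|s)\,\mathbb E\exp U^\pm_t(s,a)\le L .$$

Equivalently, $\epsilon_t\le b\lambda(1+t\,\mathbb EG_t^2)$. For $T\le t_0$, summing and using (9) gives $\mathcal E_T\le b\lambda T(2+\delta T+2\mathcal E_T)$. Since $b\lambda T\le1/4$,

$$\mathcal E_T\le2b\lambda T(2+\delta T).$$

The distribution $(\delta\gamma^T)_{T\ge0}$ has mean at most $H$ and second moment at most $2H^2$. Therefore

$$\sum_{t<t_0}\gamma^{t+1}\epsilon_t=\sum_{T\ge0}\delta\gamma^T\mathcal E_{\min\{T,t_0\}}\le8b\lambda H .$$

Also $\gamma^{t_0}\le H/(t_0+1)\le4b\lambda H$. By (8), $\mathfrak G\le12b\lambda H=24\lambda HL/\log L$.

**Part (b).** Let $\ell$ be the largest integer with $\ell\le H$ and $2\ell^{2\ell}\le S$. Then $\ell\ge2$ and $\ell\asymp\min\{H,L/\log L\}$. Set

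$$M=\ell^2,\qquad\mu=\ell/H,\qquad N=\mu/\lambda,\qquad\theta\sim\mathrm{Dir}(N/M,\dots,N/M).$$

The states are the words of length at most $\ell$ over $M$ letters. There are at most $2M^\ell\le S$ of them, and any remaining states are unreachable and absorbing. The chain starts at the empty word, and words of length $\ell$ are absorbing. At a shorter word, the chain stays with probability $1-\mu$ and appends letter $i$ with probability $\mu\theta_i$.

After any observations, $\theta$ is Dirichlet with total count at least $N$. Two outcomes of one further transition give means of $\theta$ within $1/(N+1)$ in total variation. The mean rows then differ by at most $\mu/(N+1)\le\lambda$, so the posterior is $\lambda$-stable.

In every model, the absorption time $\tau$ is independent of the letters and has the same law, with mean $\ell/\mu=H$. Hence $\mathbb E\gamma^\tau\ge\gamma^H\ge1/4$.

In the mean model, the final word has distinct letters with probability

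$$P_0=\prod_{j=0}^{\ell-1}(1-j/M)\ge\tfrac12 .$$

Averaged over $\theta$, the letters follow a Pólya urn, and this probability becomes

$$P_0\prod_{j=0}^{\ell-1}\frac N{N+j}\le\frac{P_0}{1+z},\qquad z=\frac1N\binom\ell2\ge\frac{\lambda H\ell}4 .$$

Comparing the two visitation measures on the set of such words gives

$$\mathfrak G\ge\frac18\cdot\frac z{1+z}\ge\frac1{64}\min\{1,\lambda H\ell\}.\qquad∎$$

### A.5 Proof of Corollary 1

For $\pi\in\mathcal C$ we have $V_\pi^{\tilde f}\le V_q^{\tilde f}$, so

$$\mathbb EV^f_\pi-\mathbb EV^f_q\le(\mathbb EV^f_\pi-V^{\tilde f}_\pi)+(V^{\tilde f}_q-\mathbb EV^f_q).$$

Each term is at most $H$ times the corresponding gap.

For the converse, choose a reward $r$ attaining (1). Add an initial state with zero reward and two actions. The first leads to $s_0$. The second leads to a new absorbing state with reward $\tilde\rho r+\mathfrak G/2\le1$. The two actions coincide everywhere else, so accuracy and stability are preserved.

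The mean model strictly prefers the second action. The first has expected value larger by $\gamma H\mathfrak G/2$. ∎

## B Useful Lemmas

**Lemma 1.** *For every model $f$:*

*(a) $\rho r-\tilde\rho r=\gamma H\,\rho e$.*

*(b) $\gamma H\,\rho v\le\rho r-2\gamma H\,\rho(me)$.*

*Proof.* For any function $h$ on states, the flow equation is

$$\gamma\sum_x\rho(x)f_xh=\rho h-\delta h(s_0).$$

Take $h=W$. By (2), $\rho W=\delta\rho r+\gamma\rho m$. Since $W(s_0)=\tilde\rho r$, this gives (a).

Take $h=W^2$. By (2), $\gamma\sum_x\rho(x)(f_xW^2-m_x^2)\le\delta\rho r$. Since $v_x=f_xW^2-m_x^2-2m_xe_x$, this gives (b). ∎

**Lemma 2.** *If $\phi$ is $n$-accurate and $|\beta|\le1/8$, then $\mathbb E\exp\big(n(\beta e_x-4\beta^2v_x)\big)\le1$ for every $x$.*

*Proof.* Let $h=\beta g_x-4\beta^2g_x^2$. The map $u\mapsto u-4u^2$ is $2$-Lipschitz on $[-1/8,1/8]$ and vanishes at zero. Hence $\operatorname{osc}h\le1/4$ and

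$$\operatorname{Var}_{\tilde f_x}h\le4\beta^2\tilde f_xg_x^2=-\tilde f_xh .$$

Definition 1 now gives $\mathbb E\exp(nf_xh)\le1$. ∎

**Lemma 3.** *Let $\psi$ be obtained from a $\lambda$-stable posterior by finitely many observations. Let $p$ be its mean, and let $p^+$ be the mean after one further transition from $x'$. For every $x$ and $h$, the variable $(p^+_x-p_x)h$ has mean zero, absolute value at most $\lambda\operatorname{osc}h$, and variance at most $\lambda^2\operatorname{Var}_{p_x}h$.*

*Proof.* Draw $f\sim\psi$, and then draw $Y\sim f_x$ and $Y'\sim f_{x'}$ independently. Define $Th=\mathbb E[h(Y)\mid Y']$, which equals $p_x^+h$. The adjoint of $T:L^2(p_x)\to L^2(p_{x'})$ is $T^*u=\mathbb E[u(Y')\mid Y]$.

By Definition 2, both $T$ and $T^*$ multiply oscillation on the supports by at most $\lambda$. Since $Th$ has mean $p_xh$, the first two claims follow.

The operator $T^*T$ is self-adjoint and preserves mean-zero functions. Any nonzero mean-zero eigenfunction has positive oscillation, so its eigenvalue is at most $\lambda^2$. This proves the variance bound. ∎

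**Lemma 4.** *A row satisfies Definition 1 if it is Dirichlet with total count $n'\ge n$, or if it is the empirical distribution of $n'\ge n$ independent draws from $\tilde f_x$.*

*Proof.* By Jensen's inequality for the power $n/n'$, it suffices to treat $n'=n$. Let $g=h-\tilde f_xh$, so that $|g|\le1/2$.

In the Dirichlet case, obtain $f_x$ by normalizing independent variables $\Gamma_y\sim\mathrm{Gamma}(n\tilde f_x(y),1)$. Their sum has mean $n$ and is independent of $f_x$, so $nf_xg=\mathbb E[\sum_y\Gamma_yg(y)\mid f_x]$. Jensen's inequality and the bound $-\log(1-u)\le u+u^2$ for $|u|\le1/2$ give

$$\mathbb E\exp(nf_xg)\le\prod_y(1-g(y))^{-n\tilde f_x(y)}\le\exp(n\tilde f_xg^2).$$

In the empirical case, $e^u\le1+u+u^2$ gives $\mathbb E\exp(nf_xg)=(\tilde f_xe^g)^n\le\exp(n\tilde f_xg^2)$. ∎
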